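# Valleys & Fixed Points: Barriers along Accessible Paths in Spiked Matrix-Tensor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked matrix-tensor model, the disappearance of spurious local minima does not mark the point where algorithms start to work. We identify a property of the same loss that does. Call a point or a path *accessible* if it can be produced with $o(N)$ adaptive gradient queries in dimension $N$, possibly using knowledge of the signal. We determine the limiting height of the lowest accessible path between any two accessible points. It is governed by an explicit potential that depends only on the overlap with the signal.

Suppose that the fixed points of Bayes-optimal approximate message passing are non-degenerate. Then the minima and maxima of this potential at non-negative overlap correspond one-to-one to the stable and unstable fixed points. Under the same assumption, randomly initialized gradient flow reaches a non-zero overlap all the way down to the message passing threshold, once we add a forcing term of arbitrarily small norm computed from the data. Our lower bounds on barriers concern accessible paths only, and we do not determine the fate of the unforced flow.

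## 1 Introduction

What does the shape of a loss function say about the difficulty of an inference problem? A common answer is that the problem is easy when the loss has no spurious local minima, and this property has been verified in many models, for instance [4, 5].

Sarao Mannelli, Krzakala, Urbani and Zdeborová [1] tested this answer in the spiked matrix-tensor model. They found four distinct thresholds as the matrix noise $\Delta_2$ decreases. Bayes-optimal approximate message passing (BO-AMP) starts to work first, at $\Delta_2=1$. Its maximum-likelihood version (ML-AMP) comes next, then gradient flow (GF), and only then do the spurious minima disappear. A formula for the GF threshold was later predicted in [3].

The closing question of [1] is how local minima and algorithmic performance are actually related. In particular, nothing in the count of minima singles out the BO-AMP threshold, which is believed to be the true computational limit.

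We answer this question for the same model by studying barriers instead of counting minima. We look at the part of the landscape that can be explored with $o(N)$ gradient queries.

**Main Results:**

- We compute the barrier between any two accessible points $x,x'$ (Theorem 1). Up to an arbitrarily small error, the lowest accessible path joining them has height
$$\max\Big\{\mathcal L(x),\ \mathcal L(x'),\ \max_{m\text{ between }m(x)\text{ and }m(x')}U(m)\Big\}.$$
Here $\mathcal L$ is the loss, $m$ is the overlap with the signal, and $U$ is explicit. This holds at all noise levels and for all algorithms that may have produced $x$ and $x'$ within the query budget.
- When the BO-AMP fixed points are non-degenerate, they are in order-preserving bijection with the stationary points of $U$ on $[0,1)$ (Theorem 2).
- Under the same assumption, randomly initialized GF with an arbitrarily weak, data-dependent forcing reaches the bottom of the first valley of $U$ in bounded time (Theorem 3). This valley has non-zero overlap exactly when $\Delta_2<1$. Without knowing the signal, no algorithm making $o(N)$ queries reaches a lower loss to leading order.

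For non-degenerate fixed points and $m\ge0$, the results give the following dictionary.

| State evolution of BO-AMP | Loss along accessible paths |
|---|---|
| stable fixed point | valley |
| unstable fixed point | pass |
| zero is stable ($\Delta_2>1$) | there is a valley at zero overlap |
| limit from an infinitesimal overlap | valley reached by weakly forced GF |

Several ingredients have precedents.

- The value $U(m)$ is the algorithmic threshold of the spin glass obtained by fixing the overlap. For Lipschitz algorithms this value is known from work of Subag [6], El Alaoui, Montanari and Sellke [7], and Huang and Sellke [8]. Montanari and Zhou [9] use related two-stage algorithms in models with a signal.
- We use Subag's Hessian steps and Bolthausen's conditioning method [10].
- Lemma 3 is a form of the principle, proved in other settings in [11], that algorithms do not find stable glassy minima.
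- Lemma 5 is a version, for our query model, of the optimality of AMP [12, 13] and of query lower bounds for PCA [14].

These works describe the values that algorithms can reach. Our subject is how the reached points are connected. Hardness has also been related to the monotonicity of annealed Franz–Parisi potentials [15, 16], whereas $U$ gives heights of actual paths in the loss. Finally, replica computations indicate that typical marginal minima of mixed models are separated by extensive barriers, except at one energy [17]. Theorem 1 shows that accessible points of equal overlap are not.

## 2 Problem Definition

Let $\mathbb S$ and $\mathbb B$ be the unit sphere and the unit ball of $\mathbb R^N$. The signal $x^*$ is uniform on $\mathbb S$. It is observed through a rank-one matrix and a rank-one tensor of order $p\ge3$, with Gaussian noise of fixed variances $\Delta_2,\Delta_p\in(0,\infty)$. Put
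$$Q(q)=\frac{q^2}{2\Delta_2}+\frac{q^p}{p\Delta_p},\qquad m(x)=\langle x,x^*\rangle .$$
Up to a constant, the negative log-likelihood per variable is
$$\mathcal L(x)=-H(x)-Q(m(x)),\qquad \mathbb E\,H(x)H(x')=\frac1N Q(\langle x,x'\rangle),\tag{1}$$
where $H$ is a centered Gaussian polynomial independent of $x^*$. This is the model of [1], rescaled by $\sqrt N$. We use the usual rotation-invariant convention, in which entries with repeated indices are also observed. Formula (1) defines $\mathcal L$ on all of $\mathbb R^N$.

"W.h.p." means with probability tending to one as $N\to\infty$. The symbol $o(1)$ denotes a quantity whose norm tends to zero in probability. "Bounded" means bounded independently of $N$, and $C$ denotes constants that depend only on $Q$. W.h.p. $\mathcal L$ and its derivatives are bounded in operator norm on any fixed ball [6, Lemma 11]. We use this without further mention.

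**Definition.** An *exploration* is a random orthonormal sequence $e_1,\dots,e_K$, with $K=o(N)$ deterministic, that is chosen adaptively in the following sense. Put $V_k=\mathrm{span}(e_1,\dots,e_k)$. Let $\mathcal F_k$ be generated by auxiliary independent randomness, by $x^*$, and by the restriction of $\nabla\mathcal L$ to $V_k$. Then $e_{k+1}$ must be $\mathcal F_k$-measurable.

A point or a continuous path is *accessible* if, for some exploration, it lies in $V_K$ and is $\mathcal F_K$-measurable. An exploration, point or path is *blind* if the same holds with $x^*$ removed from the generators of $\mathcal F_k$.

Computation between queries is unrestricted. Thus $o(N)$ iterations of gradient descent, momentum methods, discretized Langevin dynamics or AMP, from a random start, give blind points. Two explorations can be run one after the other. Any known vector can be appended to an exploration by Gram–Schmidt. We write $P_k$ for the projection onto $V_k$, and $P_k^\perp=I-P_k$.

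We say that $f$ *rises by at most $\varepsilon$* along a path $y(s)$ if $f(y(s'))\le f(y(s))+\varepsilon$ whenever $s\le s'$.

## 3 Landscape Characterization

### 3.1 The Potential

The function $\rho(q)=q-Q'(q)/Q''(q)$ vanishes at zero. It is strictly increasing on $[0,1]$, because $\rho'=Q'Q'''/(Q'')^2$. Define continuous functions $q_m,\chi_m$ of $m\in[-1,1]$ by
$$\begin{aligned}
&\rho(q_m)=m^2,&&\chi_m=Q''(q_m)^{-1/2}&&\text{if } m^2\le\rho(1),\\
&q_m=1,&&\chi_m=\big((1-m^2)/Q'(1)\big)^{1/2}&&\text{otherwise.}
\end{aligned}$$
The potential is
$$U(m)=W(m,q_m,\chi_m),\qquad W(m,q,\chi)=-Q(m)-\chi Q'(q)-\int_q^1\sqrt{Q''(s)}\,ds.\tag{2}$$
We also need the compact set
$$\mathcal R=\big\{(m,q,\chi):\ 0\le q\le1,\ \chi\ge0,\ q=m^2+\chi^2Q'(q),\ \chi^2Q''(q)\le1\big\}.$$

**Property 1.**

(a) For fixed $m$, the fiber of $\mathcal R$ is an arc from $(q,\chi)=(m^2,0)$ to $(q_m,\chi_m)$, and $W$ is non-increasing along it. The last point of the arc is the only one at which $(1-q)(1-\chi^2Q''(q))=0$.

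(b) For $m\neq0$, we have $\chi_m^2=\max_{0<q\le1}(q-m^2)/Q'(q)$, and the maximum is attained at $q_m$.

(c) For $|m|<1$, we have $U'(m)=m/\chi_m-Q'(m)$.

*Proof.* For $m=0$ the constraints force $\rho(q)\le0$. So $q=0$, $0\le\chi\le\chi_0$, and $W$ is constant on the fiber.

For $m\neq0$ the constraints read $\chi^2=(q-m^2)/Q'(q)$ and $m^2\le q\le q_m$. Along this arc,
$$\frac{dW}{dq}=\sqrt{Q''(q)}-\frac12\Big(\frac1\chi+\chi Q''(q)\Big)\le0.$$
Equality holds exactly when $\chi^2Q''(q)=1$, that is, when $\rho(q)=m^2$. This proves (a).

The $q$-derivative of $(q-m^2)/Q'(q)$ has the sign of $m^2-\rho(q)$, which proves (b).

For (c), write $\chi Q'(q)=\sqrt{(q-m^2)Q'(q)}$ and differentiate in $m$. The variation of $q_m$ contributes nothing, since either $dW/dq=0$ or $q_m=1$. The formula extends by continuity to $m^2\in\{0,\rho(1)\}$. ∎

By (c), $U+Q$ is even and increasing in $|m|$. We will use
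$$U(m)\ge U(|m|),\qquad U(m)\ge U(0)-Cm^2,\qquad \lim_{m\to0}\frac{U'(m)}m=\Delta_2^{-1/2}-\Delta_2^{-1}.\tag{3}$$

### 3.2 The Loss on an Explored Subspace

Given an exploration, define a polynomial map $\eta:V_K\to\mathbb R^N$ by
$$\eta(x)=\sum_{k=1}^Kd_k(x),\qquad d_k(x)=P_k^\perp\big[\nabla H(P_kx)-\nabla H(P_{k-1}x)\big].$$
It plays the role of the gradient with its Onsager term removed. Extending the exploration does not change $\eta(x)$. Two exact facts follow from the definition and from $\nabla H(0)=0$:
$$P_k^\perp\eta(x)=P_k^\perp\nabla H(x)\quad(x\in V_k),\qquad D\eta(x)e_k\perp V_k\quad(x\in V_K).\tag{4}$$

**Lemma 1.** Uniformly over $x,x'\in V_K$ of norm at most 2,
$$H(x)=\langle x,\eta(x)\rangle+o(1),\quad \langle\eta(x),\eta(x')\rangle=Q'(\langle x,x'\rangle)+o(1),\quad\langle\eta(x),x^*\rangle=o(1).\tag{5}$$
These estimates may be differentiated in $x$ and $x'$ along $V_K$.

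*Proof.* Let $H^{(k)}$ be the sum of the terms of $H$ of degree at least two in $P_k^\perp x$. Knowing $\nabla H$ on $V_k$ is the same as knowing $H-H^{(k)}$.

We claim that, given $\mathcal F_k$, the polynomial $H^{(k)}$ has the law it would have if $V_k$ were deterministic. This holds for $k=0$. Suppose it holds for $k-1$. The vector $e_k$ is fixed given $\mathcal F_{k-1}$, and the coefficients of $H$ in any fixed orthonormal basis are independent. Hence $H^{(k)}$ and $H^{(k-1)}-H^{(k)}$ are conditionally independent. Step $k$ reveals only the second of these, which proves the claim.

Now let $x=\sum\alpha_ke_k$ and $x'=\sum\alpha'_ke_k$ with deterministic coefficients. Put $n_k=\sum_{j\le k}\alpha_j^2$, $r_k=\sum_{j\le k}\alpha_j\alpha_j'$, and
$$s_k=H(P_kx)-H(P_{k-1}x)-\alpha_k\langle e_k,\nabla H(P_{k-1}x)\rangle .$$
The quantities $s_k$, $d_k(x)$ and $d_k(x')$ are linear in $H^{(k-1)}-H^{(k)}$. Given $\mathcal F_{k-1}$ they are therefore centered Gaussian, and (1) gives
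$$\mathrm{Var}\,s_k=\frac{Q(n_k)-Q(n_{k-1})-\alpha_k^2Q'(n_{k-1})}N,\qquad \mathbb E\,d_k(x)d_k(x')^T=\frac{Q'(r_k)-Q'(r_{k-1})}N P_k^\perp .$$
Since $\langle e_k,\eta(x)\rangle=\langle e_k,\nabla H(P_{k-1}x)\rangle$, we have $H(x)-\langle x,\eta(x)\rangle=\sum s_k$. This sum is Gaussian with variance at most $Q(4)/N$.

Next, add to each pair $(d_k(x),d_k(x'))$ independent Gaussian components along $e_1,\dots,e_k$, with the same covariance per coordinate. The completed pairs are isotropic and independent of the past. Their sum is thus independent of $x^*$ and has i.i.d. Gaussian coordinate pairs. The variances are $Q'(|x|^2)/N$ and $Q'(|x'|^2)/N$, and the covariance is $Q'(\langle x,x'\rangle)/N$.

The total added to each sum has only $K=o(N)$ coordinates, which are independent and of variance $O(1/N)$. Hence each error in (5) exceeds a fixed $\varepsilon$ with probability at most $e^{-c(\varepsilon)N}$.

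The errors are polynomials of bounded degree in $\alpha$ and $\alpha'$. By Kellogg's inequality [18], a polynomial $f$ of degree $d$ satisfies $\sup|\nabla f|\le d^2\sup|f|$ on the unit ball of any dimension. The supremum of each error is therefore at most twice its maximum on a net of fixed mesh. Such a net has $e^{O(K)}=e^{o(N)}$ points, so a union bound proves (5). Kellogg's inequality also gives the statement about derivatives. ∎

Fix $k\le K$ and $y\in V_k$ with $|y|\le2$. Put $q=|y|^2$ and $A=(D\eta(y)P_k)^T$. Differentiating (5) and using (4) gives, uniformly in $k$ and $y$,
$$\begin{aligned}
\nabla H(y)&=\eta(y)+Ay+o(1),& A\eta(y)&=Q''(q)y+o(1),\\
AA^T&=Q''(q)P_k+Q'''(q)yy^T+o(1),& Ax^*&=o(1).
\end{aligned}\tag{6}$$
Let $g=\eta(y)+hx^*$, and suppose that $\chi$ and $\chi h$ are bounded. Then for every $z\in\mathbb R^N$,
$$(I-\chi A)(z-\chi g)=z-\chi g-\chi Az+\chi^2Q''(q)y+o(1).\tag{7}$$

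The next bound does not depend on the length of the exploration. It lets us treat all algorithms at once, without following their iterations.

**Lemma 2.** Fix $\theta<1$. W.h.p. $\|(I-\chi A)^{-1}\|\le C_\theta$ for all $k\le K$, all $y\in V_k\cap\mathbb B$, and all $\chi\ge0$ with $\chi^2Q''(q)\le\theta$.

*Proof.* Fix a small $\beta>0$. Cut $\{1,\dots,k\}$ greedily into $O(1/\beta)$ consecutive blocks, each of which is a singleton or carries at most $\beta$ of the squared norm of $y$. Add $V_k^\perp$ as a last block.

By (4), $\langle e_j,Az\rangle$ depends only on $P_j^\perp z$. So $A$ is block triangular, and its diagonal blocks vanish on singletons and on $V_k^\perp$. By (6), every other diagonal block has squared norm at most $Q''(q)+\beta Q'''(1)+o(1)$.

Since $\chi^2\le\Delta_2$, we can choose $\beta$ so that all diagonal blocks of $\chi A$ have squared norm at most $(1+\theta)/2$. Also $\|\chi A\|\le C$. Back-substitution through the bounded number of blocks gives the result. ∎

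### 3.3 Descent inside the Ball

Extend the loss from the sphere to the ball by
$$\mathcal G(y)=\mathcal L(y)-\int_{|y|^2}^1\sqrt{Q''(s)}\,ds.$$
We show that descent on $\mathcal G$, with a small weight decay, removes all glassy structure from an accessible point.

**Lemma 3.** Let $\varepsilon>0$ and let $y^0\in\mathbb B$ be accessible. Let $\mathcal D$ be either $\mathbb B$ or the slice $\{y\in\mathbb B:m(y)=m(y^0)\}$. There is an accessible polygonal path in $\mathcal D$ that starts at $y^0$ and has a bounded number of segments, such that w.h.p. the following holds.

The function $\mathcal G$ rises by at most $\varepsilon$ along the path. For some $(\bar m,\bar q,\bar\chi)\in\mathcal R$, its endpoint $y$ satisfies
$$|y-\bar mx^*-\bar\chi\eta(y)|+|m(y)-\bar m|+\big||y|^2-\bar q\big|+|\mathcal G(y)-W(\bar m,\bar q,\bar\chi)|\le\varepsilon.\tag{8}$$
If $\mathcal D=\mathbb B$, we may also require $(\bar q,\bar\chi)=(q_{\bar m},\chi_{\bar m})$ and $U'(\bar m)=0$. In that case the path is blind if $y^0$ is. The construction uses a bounded number of further queries.

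*Proof.* If $\mathcal D$ is the single point $\pm x^*$, take $\bar\chi=0$. Otherwise fix $0<\lambda<\varepsilon$, and then a much smaller $\delta$. Let $\mathcal G_\lambda=\mathcal G+\lambda|y|^2/2$, and let the constant $L$ bound its Hessian on $\mathbb B$. Iterate
$$y^{j+1}=\mathrm{Proj}_{\mathcal D}\big(y^j-\nabla\mathcal G_\lambda(y^j)/L\big).$$
The step $d=y^{j+1}-y^j$ satisfies $\langle\nabla\mathcal G_\lambda(y^j),d\rangle\le-L|d|^2$. So $\mathcal G_\lambda$ is non-increasing on the segment and drops by at least $L|d|^2/2$. In particular, $\mathcal G$ rises by at most $\lambda/2$ along the whole path.

Within $C/\delta^2$ steps we have $2L|d|\le\delta$, and we stop at $y=y^{j+1}$. There, $-\nabla\mathcal G_\lambda(y)$ is within $\delta$ of the normal cone of $\mathcal D$. With $q=|y|^2$ and $m=m(y)$, this means that for some $h$ and $\kappa$,
$$|\nabla H(y)+hx^*-\kappa y|\le\delta,\qquad\kappa\ge2\sqrt{Q''(q)}+\lambda.\tag{9}$$
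The last inequality is an equality if $q<1$. If $\mathcal D=\mathbb B$, then $h=Q'(m)$.

Let $\chi$ be the smaller root of $1/\chi+\chi Q''(q)=\kappa$. Then $\chi^2Q''(q)\le\theta(\lambda)<1$. Moreover $\chi\kappa\le2$, so $\chi h$ is bounded by (9). By (6) and (7),
$$(I-\chi A)(y-\chi g)=\chi\big(\kappa y-\nabla H(y)-hx^*\big)+o(1).$$
Lemma 2 now gives $y=\chi(\eta(y)+hx^*)+O_\lambda(\delta)$. By (5), the following hold up to errors $O_\lambda(\delta)$:
$$m=\chi h,\qquad q=m^2+\chi^2Q'(q),\qquad H(y)=\chi Q'(q).$$
The triple $(m,q,\chi)$ ranges over a compact set. For small $\delta$ it is therefore as close as we wish to a point of $\mathcal R$, which proves (8).

If $\mathcal D=\mathbb B$, we also have $m=\chi Q'(m)+O_\lambda(\delta)$ and $(1-q)(1-\chi^2Q''(q))=O(\sqrt\lambda)$. Taking $\lambda$ and then $\delta$ small, compactness gives a nearby point of $\mathcal R$ that solves both equations exactly. Property 1(a) yields $(\bar q,\bar\chi)=(q_{\bar m},\chi_{\bar m})$. Finally, the equation $\bar m=\chi_{\bar m}Q'(\bar m)$ excludes $|\bar m|=1$ and says that $U'(\bar m)=0$. ∎

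Paths in the ball can be carried back to the sphere. For this we apply the Hessian steps of [6] along a whole path at once.

**Lemma 4.** Let $\varepsilon>0$, and let $y(s)$ be an accessible polygonal path in $\mathbb B$ with a bounded number of segments. A bounded number of further queries gives an accessible path $x(s)$ in $\mathbb S$, of bounded length, such that w.h.p., for all $s$,
$$|\mathcal L(x(s))-\mathcal G(y(s))|\le\varepsilon,\qquad|m(x(s))-m(y(s))|\le\varepsilon.$$
Endpoints that lie in $\mathbb S$ are preserved, and $x$ is blind if $y$ is.

*Proof.* Put $M(y)=-\nabla^2\mathcal L(y)/\sqrt{Q''(|y|^2)}$. For fixed $y$, this is a bounded-rank perturbation of a GOE matrix. The normalized trace of a fixed Lipschitz function of a GOE matrix deviates from its limit by a constant with probability at most $e^{-cN^2}$.

Since $M$ is bounded and Lipschitz, we can take a union bound over a net of size $e^{O(N)}$. It follows that the spectral measure of $M(y)$ converges to the semicircle law $\sigma$ on $[-2,2]$, uniformly over $|y|\le2$. This is the argument of [6, Lemma 3].

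Choose a polynomial $\varphi$ with $\int\varphi^2d\sigma=1$ and $\int t\varphi(t)^2d\sigma(t)\ge2-\varepsilon'$. Let $\zeta_0,\dots,\zeta_{n-1}$ be fresh independent $\mathcal N(0,I/N)$ vectors, the same for all $s$. Define
$$x_0=y(s),\qquad x_{j+1}=x_j+\sqrt\tau\,z_j,\qquad z_j=\varphi(M(x_j))\zeta_j,\qquad \tau=\frac{1-|y(s)|^2}n.$$
Fix $s$ and condition on everything except $\zeta_j$. Then $|z_j|^2\to1$ and $\langle z_j,M(x_j)z_j\rangle\to\int t\varphi^2d\sigma$. The inner products of $z_j$ with $x_j$, $x^*$ and $\nabla\mathcal L(x_j)$ tend to zero. Taylor's formula gives
$$|x_{j+1}|^2=|x_j|^2+\tau+o(1),\qquad\mathcal G(x_{j+1})=\mathcal G(x_j)+O(\varepsilon'\tau+\tau^{3/2})+o(1).$$
Thus $x_n$ has norm $1+o(1)$, overlap $m(y(s))+o(1)$, and loss $\mathcal G(y(s))+O(\varepsilon'+n^{-1/2})$.

The map $s\mapsto x_n(s)$ is $\frac12$-Hölder with a bounded constant. Compute it on a sufficiently fine fixed grid that contains the vertices of $y$, normalize, and join neighbors by geodesics. Each grid point requires a bounded number of Hessian-vector products. Each such product is known once its two vectors have been appended to the exploration. ∎

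### 3.4 Barriers

**Theorem 1.** Fix any $p\ge3$, any $\Delta_2,\Delta_p\in(0,\infty)$, and $\varepsilon>0$.

(a) For any exploration, w.h.p. $\mathcal G(y)\ge U(m(y))-\varepsilon$ for all $y\in V_K\cap\mathbb B$. Conversely, for every $m\in[-1,1]$ there is an accessible $x\in\mathbb S$ such that w.h.p. $|m(x)-m|\le\varepsilon$ and $\mathcal L(x)\le U(m)+\varepsilon$.

(b) Let $x,x'\in\mathbb S$ be accessible, and put
$$b=\max\Big\{\mathcal L(x),\ \mathcal L(x'),\ \max_{m\text{ between }m(x)\text{ and }m(x')}U(m)\Big\}.$$
There is an accessible path in $\mathbb S$ from $x$ to $x'$ on which $\max\mathcal L\le b+\varepsilon$ w.h.p. Any accessible path in $\mathbb S$ from $x$ to $x'$ has $\max\mathcal L\ge b-\varepsilon$ w.h.p.

*Proof. Lower bounds.* A measurably chosen minimizer of $\mathcal G(y)-U(m(y))$ over $V_K\cap\mathbb B$ is accessible. Apply Lemma 3 to it, in its slice. Since $W\ge U$ on $\mathcal R$ and $U$ is continuous, the first claim of (a) follows. The lower bound in (b) follows in turn, because a path takes every intermediate overlap and $\mathcal G=\mathcal L$ on $\mathbb S$.

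*A reference family.* For $(m,q,\chi)\in\mathcal R$, define
$$z_0=0,\quad z_{k+1}=mx^*+\chi\eta(z_k),\qquad r_0=0,\quad r_{k+1}=m^2+\chi^2Q'(r_k).$$
For fixed $k$, the vector $z_k$ is a polynomial in $(m,\chi)$. We append its finitely many coefficients to the exploration, for one $k$ after another. Induction using (5) gives, uniformly on $\mathcal R$ and up to $o(1)$,
$$m(z_k)=m,\qquad|z_k|^2=r_k,\qquad\langle z_k,z_{k-1}\rangle=r_{k-1},\qquad H(z_k)=\chi Q'(r_{k-1})\qquad(k\ge1).$$
The map $r\mapsto m^2+\chi^2Q'(r)$ fixes $q$ and has slope in $[0,1)$ on $[0,q)$. Hence $r_k\uparrow q$, and the convergence is uniform on $\mathcal R$ by Dini's theorem. Fix $k$ such that $q-r_{k-1}\le\varepsilon^2$ on $\mathcal R$. Then
$$\mathcal G(z_k)=W(m,q,\chi)+O(\varepsilon).\tag{10}$$
By (6), $z_k$ is Lipschitz in $(m,\chi)$ with a bounded constant. If $z_k$ lies outside $\mathbb B$ we project it back, which changes it by $o(1)$. Applying Lemma 4 to the single point $z_k(m,\chi_m)$ completes (a), after rescaling $\varepsilon$.

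*Joining $x$ to the family.* Apply Lemma 3 to $x$ in its slice, with an accuracy $\varepsilon'$ chosen after $k$. Let $y$ be the endpoint, and evaluate the $z_j$ at $(\bar m,\bar\chi)$. By (5) and (8),
$$\langle y,z_{j+1}\rangle=\bar m^2+\bar\chi^2Q'(\langle y,z_j\rangle)+O(\varepsilon').$$
Therefore $\langle y,z_k\rangle=r_k+O_k(\varepsilon')$, and
$$|y-z_k|^2=\bar q-r_k+O_k(\varepsilon')\le2\varepsilon^2.$$
So the endpoint is close to the reference family, whichever algorithm produced $x$.

Go from $x$ to $y$, and then straight to $z_k(\bar m,\bar\chi)$. Move along the fiber of $\mathcal R$ to $z_k(\bar m,\chi_{\bar m})$. By (10) and Property 1(a), $\mathcal G\le\mathcal L(x)+O(\varepsilon)$ throughout.

Do the same from $x'$. Connect the two ends by the curve $m\mapsto z_k(m,\chi_m)$, on which $\mathcal G=U(m)+O(\varepsilon)$. On the resulting path, $\mathcal G\le b+O(\varepsilon)$. Approximate it by a polygon, apply Lemma 4, and rescale $\varepsilon$. ∎

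The spike enters this proof only as an additive function of $m$. Without it, the potential is $U+Q$, which has a single well. So in the unspiked $2+p$ model, any two accessible points are joined by a path whose height exceeds the larger of their losses by an arbitrarily small amount.

## 4 Bayes-Optimal Approximate Message Passing

### 4.1 State Evolution & Stationary Points of the Potential

The overlap of BO-AMP with the signal follows the state evolution [2]
$$c^{t+1}=S(c^t),\qquad S(c)=\frac{Q'(c)}{1+Q'(c)}.$$
From now on we make the following non-degeneracy assumption.

**(ND)** $S'(c)\neq1$ at every fixed point $c\in[0,1]$ of $S$.

This excludes the line $\Delta_2=1$ and the spinodal curves, on which fixed points merge. A fixed point is *stable* if $S'<1$ there.

**Theorem 2.** Assume (ND). There is an order-preserving bijection between the fixed points of $S$ and the stationary points of $U$ in $[0,1)$. It sends $0$ to $0$, stable fixed points to strict local minima, and unstable fixed points to strict local maxima. If the stable fixed point $c$ corresponds to the minimum $m$, then $c\le m\le\sqrt c$.

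*Proof.* Consider the sets
$$I_>=\{c\in(0,1):S(c)>c\},\qquad J_>=\{m\in(0,1):-U'(m)>0\},$$
$$\Omega_>=\Big\{(m,q):\ m>0,\ m^2<q\le1,\ \frac{Q'(m)^2}{Q'(q)}>\frac{m^2}{q-m^2}\Big\}.$$
Define $I_\ge,J_\ge,\Omega_\ge$ by making the last inequality in each definition weak. The next three paragraphs apply to both versions.

First project $\Omega$ by $(m,q)\mapsto m$. By Property 1(b,c), the image is $J$, and $m\mapsto(m,q_m)$ is a continuous section. The fibers are intervals, because $Q'(m)^2(q-m^2)-m^2Q'(q)$ is concave in $q$.

Now project $\Omega$ by $(m,q)\mapsto c=m^2/q$. The fiber over $c$ is found by comparing $f_c(q)=Q'(\sqrt{cq})^2/Q'(q)$ with $c/(1-c)$, for $q\in(0,1]$. We have
$$\frac{d\log f_c}{d\log q}=\nu(\sqrt{cq})-\nu(q),\qquad \nu(t)=\frac{tQ''(t)}{Q'(t)}=1+\frac{(p-2)\Delta_2t^{p-2}}{\Delta_p+\Delta_2t^{p-2}}.$$
Since $\nu$ is strictly increasing, $f_c$ increases for $q<c$ and decreases for $q>c$. Its maximum is $f_c(c)=Q'(c)$. Also, $S(c)-c$ has the sign of $Q'(c)-c/(1-c)$. So the image of this projection is $I$, its fibers are connected, and $c\mapsto(c,c)$ is a continuous section.

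A continuous map with connected fibers and a continuous section induces a bijection of connected components. Applying this to both projections, we obtain $I\subset J$, and:

> (∗) Each component of $J$ contains exactly one component of $I$, and is mapped into it by $m\mapsto m^2/q_m$.

By (ND), $I_\ge$ has finitely many components, and each contains exactly one component of $I_>$. By (∗), each component of $J_\ge$ then contains exactly one component of $J_>$.

The function $U'$ is analytic on $(0,\sqrt{\rho(1)})$ and on $(\sqrt{\rho(1)},1)$. It is non-zero for small $m>0$ by (3), and it tends to $+\infty$ at $1$. It therefore vanishes on no interval. So each component of $J_\ge$ is the closure in $(0,1)$ of a component of $J_>$.

It follows that the zeros of $U'$ in $(0,1)$ are the endpoints of these components. Right endpoints are strict minima, and left endpoints are strict maxima. Likewise, the positive fixed points of $S$ are the endpoints of the components of $I_>$. Right endpoints are stable, and left endpoints are unstable.

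Finally, $S'(0)=1/\Delta_2$. Together with (3), this shows that $0$ is a left endpoint for both sets if $\Delta_2<1$, and for neither if $\Delta_2>1$. Matching endpoints gives the bijection. For matched right endpoints, (∗) gives $c\le m$ and $m^2\le m^2/q_m\le c$. ∎

Let $c_1$ be the limit of the state evolution started from a small positive overlap. Let $m_1$ be the corresponding minimum of $U$, which we call the *first valley*. Then $c_1=m_1=0$ if $\Delta_2>1$, and both are positive if $\Delta_2<1$.

In the hard phase of [2], the Bayes-optimal overlap is a stable fixed point beyond $c_1$. By Theorems 1 and 2, every accessible path from the bottom of the first valley to the corresponding valley must climb an extensive barrier.

For example, when $p=3$ the non-zero fixed points solve $(1/\Delta_2+c/\Delta_3)(1-c)=1$. Under (ND), $U$ has two valleys on $[0,1)$ if
$$\Delta_3<1\qquad\text{and}\qquad \frac2{\sqrt{\Delta_3}}-\frac1{\Delta_3}<\frac1{\Delta_2}<1,$$
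and one valley otherwise.

The potential also describes ML-AMP. In the range $m^2\ge\rho(1)$, the equation $U'(m)=0$ reads $m=Q'(m)/\sqrt{Q'(1)+Q'(m)^2}$. This is the fixed-point equation of ML-AMP derived in [1].

### 4.2 Blind Algorithms

So far, algorithms were allowed to know the signal. For those that do not, we use the following lemma, proved in Appendix A.

**Lemma 5.** Assume (ND). Every blind exploration satisfies $|P_Kx^*|^2\le c_1+o(1)$. If $K$ is bounded, then $|P_Kx^*|=o(1)$.

**Proposition 1.** Assume (ND), and let $\varepsilon>0$ be small. The following hold w.h.p.

(a) If Lemma 3 is applied in $\mathbb B$ to a blind point, then $|\bar m|\le m_1$.

(b) Any blind $x\in\mathbb S$ has $\mathcal L(x)\ge U(m_1)-\varepsilon$. If $m(x)\ge m_1$, then also $\mathcal L(x)\ge\max_{[m_1,m(x)]}U-\varepsilon$.

*Proof.* (a) Suppose $\bar m\neq0$. By (3), $\bar m$ is bounded away from zero, and hence so is $q_{\bar m}$. From
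$$|\bar m|=\chi_{\bar m}|Q'(\bar m)|\le\chi_{\bar m}Q'(|\bar m|)$$
we get $|\bar m|\in J_\ge$. By (∗), $\bar m^2/q_{\bar m}\in I_\ge$.

The endpoint $y$ is blind, so Lemma 5 gives $m(y)^2/|y|^2\le c_1+o(1)$. Thus $\bar m^2/q_{\bar m}\le c_1+O(\varepsilon)$. But $I_\ge$ has a gap just to the right of $c_1$. Hence $\Delta_2<1$, and $\bar m^2/q_{\bar m}$ lies in the component $(0,c_1]$. By (∗) again, $|\bar m|\in(0,m_1]$.

(b) Apply (a) to $x$, with a smaller accuracy. By (3), $U\ge U(m_1)$ on $[-m_1,m_1]$, which gives the first bound. The descent path takes every overlap between $m(x)$ and a value arbitrarily close to $\bar m\le m_1$. Theorem 1(a) then gives the second bound. ∎

So a barrier of $U$ obstructs more than local motion. A blind algorithm may jump freely, and it still cannot land in a later valley below the pass that leads to it.

## 5 Gradient Flow Analysis

The prediction of [1, 3] is that GF stalls at zero overlap unless $Q''(0)^2>Q''(1)$. This condition is strictly stronger than $\Delta_2<1$. We now show that an arbitrarily weak forcing closes the gap. Write $\nabla_{\mathbb S}$ for the gradient on the sphere.

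**Theorem 3.** Assume (ND), and fix $\delta\in(0,1)$. Let $x_0\in\mathbb S$ be blind. If $p$ is odd, assume also that $x_0$ is produced with a bounded number of queries.

There is a tangent forcing $u(t)$, determined by $O(\log^2N)$ further blind queries, such that w.h.p. $|u(t)|\le\delta$ for all $t$ and the solution of
$$\dot x=-\nabla_{\mathbb S}\mathcal L(x)+u(t),\qquad x(0)=x_0,$$
has the following properties. At a bounded time $T$,
$$\mathcal L(x(T))\le U(m_1)+\delta,\qquad\big||m(x(T))|-m_1\big|\le\delta.$$
Moreover, the loss rises by at most $\delta$ on $[0,T]$.

*Proof.* Let $\tau=c\delta$, where $c$ is a small constant, and take $\varepsilon$ much smaller than $\tau\delta^2$. We first construct a planned path from any blind point. We then show how to follow it with a weak force.

*The plan.* The first stage is the path of Lemma 3 in $\mathbb B$. It ends near a stationary point $\bar m$ with $|\bar m|\le m_1$. We stop there unless $\Delta_2<1$ and $\bar m=0$. That case can be recognized blindly, since $\bar m=0$ exactly when the endpoint has $|y|^2\le\varepsilon$.

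In that case we add a second stage. Put $a=1/\Delta_2>1$. The matrix $-\nabla^2\mathcal L(0)$ is $\sqrt a$ times a GOE matrix, plus $ax^*x^{*T}$. By [19], its top eigenvalue tends to $a+1$, and the other eigenvalues have modulus at most $2\sqrt a+o(1)$. The squared overlap of its top eigenvector with $x^*$ tends to $1-1/a$. So $\lceil\log^2N\rceil$ power iterations from a random start give a unit vector $v$ within $o(1)$ of this eigenvector.

Choose the sign of $v$ so that $\mathcal L(v)\le\mathcal L(-v)$. The vector computed by the power iterations is independent of the tensor noise. For odd $p$, this choice of sign therefore gives $m(v)>0$ w.h.p.

We have $\mathcal G(0)=U(0)$ and
$$\frac d{ds}\mathcal G(sv)=-\big((\sqrt a-1)^2+o(1)\big)s+O(s^2).$$
Fix $r>0$, independent of $\varepsilon$, such that $\mathcal G(sv)$ is decreasing on $[0,r]$ and drops by a positive constant.

The second stage goes straight from $y$ to $0$, then to $rv$, and then follows Lemma 3 in $\mathbb B$ once more. During this last descent, $\mathcal G$ stays a constant below $U(0)$. By Theorem 1(a), $m$ stays away from zero. So the new $\bar m$ is non-zero and has the sign of $m(v)$. By Proposition 1(a), it equals $m_1$ for odd $p$, and $\pm m_1$ for even $p$.

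Lift the plan to the sphere by Lemma 4. The result is a blind path of bounded length along which $\mathcal L$ rises by at most $C\varepsilon$.

*Following the plan.* Put $\gamma=|\nabla_{\mathbb S}\mathcal L(x)|$. As long as $\gamma<\delta/2$, travel along the plan at speed $\delta/2$. This requires a forcing of norm at most $\delta$.

If we reach a point with $\gamma\ge\delta/2$, abandon the plan. Follow the geodesic with initial velocity $-\nabla_{\mathbb S}\mathcal L(x)$ for time $\tau$. This requires a forcing of norm at most $C\tau\le\delta$. The loss decreases monotonically, by at least $\tau\gamma^2/2\ge\tau\delta^2/8$. Then make a new plan from the point reached.

Each interrupted round lowers the loss by at least $\tau\delta^2/8-C\varepsilon\ge\tau\delta^2/16$. Since the loss is bounded, some plan is followed to its end after a bounded number of rounds. The total time is bounded, and over the whole trajectory the loss rises by at most $2C\varepsilon$.

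If $p$ is even or $\Delta_2>1$, every plan ends with $|\bar m|=m_1$ and $U(\bar m)=U(m_1)$. The proof is then complete.

*The sign, for odd $p$ and $\Delta_2<1$.* Until a second stage is entered, the trajectory and the first stages of its plans depend on a bounded number of queries. By Lemma 5, their overlaps are $o(1)$. So these first stages end with $\bar m=0$, and a second stage is eventually entered. If it is completed, we are done.

Suppose it is interrupted. At the point of interruption, $\mathcal L\le U(0)+C\varepsilon$ and $m\ge-C\varepsilon$. After the geodesic step,
$$\mathcal L\le U(0)-\tau\gamma^2/4,\qquad m\ge-2\tau\gamma.$$
If $m\le0$ held, Theorem 1(a) and (3) would give $\tau\gamma^2/4\le4C\tau^2\gamma^2+o(1)$. This is false when $c$ is small. Hence $m>0$.

From then on, the loss stays a constant below $U(0)$, both on the trajectory and on all later plans. So $m$ remains positive and bounded away from zero, and the final plan ends with $\bar m=m_1$. ∎

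The starting point may be uniformly random, or the result of any fixed number of gradient steps from a uniformly random point. Unforced GF at a fixed time is arbitrarily close to such a point, by Euler discretization.

This gives a statement about the full landscape. Assume (ND) and $\Delta_2<1$, and stop randomly initialized GF at any fixed time. Then w.h.p. a path leads from its position to overlap arbitrarily close to $m_1$ (up to sign for even $p$), and the loss rises arbitrarily little along this path.

## 6 Discussion

In this model, the belief that spurious minima cause hardness becomes correct once minima are replaced by valleys along accessible paths. The exponentially many minima counted in [1] do not enter the barrier formula. Under (ND), finitely many valleys remain, and those at non-negative overlap correspond to the stable fixed points of BO-AMP. The thresholds of an algorithm designed to compute posterior marginals can therefore be read from the maximum-likelihood loss.

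The results also separate two kinds of failure. Where BO-AMP stops short of a better stable fixed point, accessible paths meet an extensive barrier. Where only GF is predicted to fail, no such barrier encloses it, and an arbitrarily weak force leads it to the signal.

Two questions remain open. First, our lower bounds do not exclude lower paths that cannot be found with $o(N)$ queries. Second, the forcing in Theorem 3 is designed from the data, and our bound on the running time diverges as its norm goes to zero. We do not know whether unstructured noise, or the unforced flow on very long time scales, can do as well.

## Appendix A: Proof of Lemma 5

Fix $k<K$ and write $P=P_k$. We describe the posterior law of $x^*$ after $k$ blind queries, and then apply Lemma 2 to its stationarity equation.

*The posterior.* Relative to the model without a spike, the likelihood of a signal $x$ is $\exp(-N\mathcal L(x)-NQ(1)/2)$. Integrate out the unobserved part $H^{(k)}$, using the conditional law from the proof of Lemma 1. With $q=|Px|^2$, the variance of $H^{(k)}(x)$ is $[Q(1)-Q(q)-(1-q)Q'(q)]/N$. The posterior density on $\mathbb S$ is therefore proportional to $e^{N\psi(x)}$, where
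$$\psi(x)=-\mathcal L(Px)-\langle P^\perp x,\nabla\mathcal L(Px)\rangle-\tfrac12\big[Q(q)+(1-q)Q'(q)\big].$$

From now on put $y=Px^*$ and $q=|y|^2$. Let $n$ be the unit vector along $-P^\perp\nabla\mathcal L(y)$. If that vector is zero, take any unit vector of $V_k^\perp$ determined by the observations. Put
$$t=\langle x^*,n\rangle,\qquad\hat x=y+tn.$$
Then $m(y)=q$, $m(\hat x)=|\hat x|^2$ and $\psi(x^*)=\psi(\hat x)$.

Given the observations and $(y,t)$, the vector $x^*-\hat x$ is uniform on a sphere in a subspace of dimension $N-k-1$. Since $e_{k+1}$ is determined by the observations,
$$|P_{k+1}x^*|^2\le|\hat x|^2+o(1).\tag{11}$$

The posterior density of $(y,t)$, on the unit ball of dimension $k+1$, is proportional to
$$e^{N\psi(\hat x)}(1-|\hat x|^2)^{(N-k-3)/2}.$$
Here $\psi(\hat x)$ is a bounded Lipschitz function of $(y,t)$. In this dimension, a ball of fixed radius has relative volume $e^{-o(N)}$. By Laplace's method, $\chi=1-|\hat x|^2$ is bounded away from zero, and $(y,t)$ maximizes
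$$\Psi(\hat x)=\psi(\hat x)+\tfrac12\log(1-|\hat x|^2)$$
up to $o(1)$.

For each $y$, the direction $n$ is optimal in $V_k^\perp$. So $\hat x$ is also an $o(1)$-maximizer of $\Psi$ on all of $\mathbb B$. The Hessian of $\Psi$ is bounded near $\hat x$, and hence $\nabla\Psi(\hat x)=o(1)$. Explicitly,
$$-\nabla\mathcal L(y)-tP\nabla^2\mathcal L(y)n-(1-q)Q''(q)y-\hat x/\chi=o(1).\tag{12}$$
At any fixed accuracy, (11) and (12) fail with exponentially small probability. They therefore hold for all $k<K$ simultaneously.

*Bounded $K$.* The component of (12) along $n$ gives $|t|\le|\nabla\mathcal L(y)|+o(1)\le C|y|+o(1)$. By (11), $|P_{k+1}x^*|\le C|P_kx^*|+o(1)$. Induction proves the second claim of the lemma.

*General $K$.* Put $g=\eta(y)+Q'(q)x^*$. By (4) and (6),
$$-\nabla\mathcal L(y)=g+Ay+o(1),\qquad-P\nabla^2\mathcal L(y)n=An+tQ''(q)y.$$
Since $1-q-t^2=\chi$, equation (12) becomes $g+A\hat x-\chi Q''(q)y-\hat x/\chi=o(1)$. By (7), this gives
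$$(I-\chi A)(\hat x-\chi g)=o(1).\tag{13}$$

At the fixed point $c_1$ we have $(1-c_1)^2Q''(c_1)=S'(c_1)<1$. So every $c$ slightly larger than $c_1$ satisfies
$$S(c)<c,\qquad(1-c)^2Q''(c)<1.$$
Suppose that $|P_kx^*|^2\le c<|P_{k+1}x^*|^2$ for some $k$. By (11), $|\hat x|^2\ge c-o(1)$. Hence $\chi^2Q''(q)\le(1-c)^2Q''(c)+o(1)$, and Lemma 2 applies to (13). It gives $\hat x=\chi g+o(1)$.

Taking the inner product with $x^*$ yields $|\hat x|^2=(1-|\hat x|^2)Q'(q)+o(1)$. Therefore
$$c-o(1)\le|\hat x|^2=S(q)+o(1)\le S(c)+o(1),$$
which is a contradiction. So w.h.p. the level $c$ is never crossed. Since $c$ can be taken arbitrarily close to $c_1$, the lemma follows. ∎
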